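\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\Luk}{\text{\normalfont\sffamily\L}}
\newcommand{\HLuk}{\mathcal{H}\Luk\mathsf{uk}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MTL}{\mathsf{MTL}}
\newcommand{\fus}{\mathbin{\&}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{convention}{Convention}[section]

\begin{document}
\title{An $O(n^2/\log^2 n)$-step simulation of general disjunction elimination in finite-valued \L{}ukasiewicz logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many steps a Frege system needs to simulate an $n$-step dag-like proof whose assumptions are discharged in any order. Kozhemiachenko gave the bound $O(n^2\log n)$ for general disjunction elimination in each fixed finite-valued \L{}ukasiewicz logic. Bonet and Buss gave $O(n^2)$ for general deduction in classical logic. We lower both bounds to $O(n^2/\log^2 n)$. If no formula is discharged more than $f$ times, then $O(n^{2-1/(16f)}\log n)$ steps suffice. For infinite-valued \L{}ukasiewicz logic and product logic we simulate general disjunction elimination in $O(n^2)$ steps and nested disjunction elimination in $O(n\alpha(n))$ steps. All these bounds count steps, not symbols.
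\end{abstract}

\section{Introduction}
By the work of Cook and Reckhow~\cite{CR}, temporary assumptions shorten classical Frege proofs at most polynomially. Bonet and Buss~\cite{BB93} studied the size of this saving when proofs are measured by their \textit{number of steps}. Their bounds depend on how assumptions are closed. If the last assumption opened must be closed first (the \textit{nested} deduction rule), an $n$-step proof becomes a Frege proof in $O(n\alpha(n))$ steps, where $\alpha$ is the inverse Ackermann function. For the \textit{general} deduction rule
\[\dfrac{\Gamma\Rightarrow B}{\Gamma\setminus\{A\}\Rightarrow A\supset B},\]
where $\Gamma$ is a set and each sequent may be reused freely, their bound is $O(n^2)$. More recently, Je\v{r}\'abek~\cite[Appendix~A]{Jerabek} worked out polynomial simulations of dag-like natural deduction for intuitionistic implicational logic. We know of no earlier $o(n^2)$ bound for the general rule, even in classical logic.

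The deduction rule is unsound in \L{}ukasiewicz logics with more than two values, but disjunction elimination is sound. Kozhemiachenko~\cite{Koz} therefore introduced nested and general versions of the latter rule for the $k$-valued logics $\Luk_k$. He obtained the bounds $O(n\alpha(n))$ and $O(n^2\log n)$, respectively. He asked whether the non-linear bounds can be improved, and whether they persist in infinite-valued \L{}ukasiewicz logic and product logic.

We answer both questions with respect to the number of steps. Our main result is that, for each fixed finite $k$, general disjunction elimination can be simulated in
\[O(n^2/\log^2 n)\]
steps (Theorem~\ref{main}). The same bound holds for general deduction in classical and intuitionistic logic (Corollary~\ref{classical}), so the quadratic bound of Bonet and Buss is not optimal either. When every formula is discharged a bounded number of times, the exponent itself drops below $2$. For the two infinite-valued logics we prove the bounds $O(n^2)$ for the general rule and $O(n\alpha(n))$ for the nested one (Theorems~\ref{fuzzy} and~\ref{fuzzynested}).

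As in~\cite{BB93,Koz}, we translate a sequent into an implication whose antecedent is built from a conjunction of assumptions. The cost lies in comparing these conjunctions. One logarithm is saved by proving each short comparison only once, which is the `Four Russians' idea~\cite{ADKF}. For the second logarithm, note that only $O(n/\log n)$ formulas can be discharged $\Omega(\log n)$ times. To handle the others, we replace the assumptions open at a step by the larger set of formulas that are discharged on every path from that step to the conclusion. A rarely discharged formula then corresponds to a small cut in the graph of the proof. Anand, Lee, Li and Saranurak~\cite{ALLS} showed that such cuts have small Vapnik--Chervonenkis dimension. This lets us order the assumptions so that the conjunctions share most of their parts. Orderings of this kind are due to Chazelle and Welzl~\cite{CW}, and were applied to subquadratic graph algorithms in~\cite{DHV}.

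Section~\ref{systems} fixes the logics and the calculi. Section~\ref{results} proves the main theorem. Section~\ref{reach} shows what a general bound with exponent below $2$ would imply for graph reachability. Section~\ref{infinite} treats infinite-valued logics, and Section~\ref{conclusion} lists the remaining questions.

\section{Finite-valued \L{}ukasiewicz logics: semantics and proof systems}\label{systems}
\begin{definition}
Let $k\geqslant2$. A valuation $v$ of $\Luk_k$ takes values in $\{0,\frac1{k-1},\ldots,1\}$. It interprets $\wedge$ and $\vee$ as minimum and maximum, and satisfies
\[v(\neg A)=1-v(A),\qquad v(A\supset B)=\min(1,1-v(A)+v(B)).\]
A formula is \textit{valid} if it always takes the value $1$. A rule is \textit{sound} if every valuation that gives $1$ to its premises gives $1$ to its conclusion.
\end{definition}

Thus $\Luk_2$ is classical logic. We use the abbreviations
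\[A\fus B=\neg(A\supset\neg B),\qquad
A\rhd B=(\underbrace{A\fus\cdots\fus A}_{k-1\text{ times}})\supset B,\qquad\top=p\supset p.\]
Since $v(A\fus B)=\max(0,v(A)+v(B)-1)$, we have
\begin{equation}\label{rhd}
v(A\rhd B)=1\quad\text{iff}\quad v(A)<1\text{ or }v(B)=1.
\end{equation}

A \textit{Frege system} has finitely many axiom schemas and modus ponens as its only rule. Proofs are sequences of formulas, so a step may be used many times. We fix a Frege system $\HLuk_k$ that proves exactly the valid formulas of $\Luk_k$. Constants in $O(\cdot)$ may depend on the Frege system, and hence on $k$. Logarithms are binary.

\begin{lemma}\label{fixed}
Fix a rule $A_1,\ldots,A_r\vdash B$ that is sound in $\Luk_k$. Each of its substitution instances has an $\HLuk_k$ derivation in $O(1)$ steps.
\end{lemma}
\begin{proof}
Prefix $B$ with $k-1$ antecedents $A_i$ for each $i$. The resulting iterated implication has the value $\min(1,v(B)+(k-1)\sum_i(1-v(A_i)))=1$. Fix a proof of it, apply the substitution, and use modus ponens $r(k-1)$ times.
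\end{proof}

\begin{convention}\label{basic}
Every Frege system $\HH$ considered below proves $A\supset A$, $A\supset\top$, $(A\wedge B)\supset A$ and $(A\wedge B)\supset B$, and derives the rules
\[A\supset B,\ B\supset C\vdash A\supset C\qquad\text{and}\qquad A\supset B,\ A\supset C\vdash A\supset(B\wedge C).\]
This holds for $\HLuk_k$, for intuitionistic Frege systems and for the systems of Section~\ref{infinite}.
\end{convention}

\begin{definition}[General disjunction elimination]\label{general}
A step of the calculus $\HH_\vee$ is a sequent $\Gamma\Rightarrow A$, whose \textit{context} $\Gamma$ is a finite set of formulas. The initial sequents are $\{A\}\Rightarrow A$ for any $A$, and $\Rightarrow A$ for axioms $A$ of $\HH$. The rules are modus ponens and $\vee_e$:
\[\dfrac{\Gamma_1\Rightarrow A\quad\Gamma_2\Rightarrow A\supset B}{\Gamma_1\cup\Gamma_2\Rightarrow B},\qquad
\dfrac{\Gamma_1\Rightarrow A\vee B\quad\Gamma_2\Rightarrow C\quad\Gamma_3\Rightarrow C}{\Gamma_1\cup(\Gamma_2\setminus\{A\})\cup(\Gamma_3\setminus\{B\})\Rightarrow C}.\]
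An application of $\vee_e$ counts as one \textit{discharge} of $A$ and one of $B$. A proof of $D$ is a sequence of sequents ending in $\Rightarrow D$, each of which is initial or follows from earlier ones. For $\HH=\HLuk_k$ we call this calculus $\Luk_{k_\vee}$.
\end{definition}

The rule printed in~\cite{Koz} removes both $A$ and $B$ from all three contexts. Taken literally, it would yield $\Rightarrow p$ from $\{p\}\Rightarrow p\vee p$ and $\{p\}\Rightarrow p$. Definition~\ref{general} gives the usual sound reading, in which each disjunct is discharged in its own branch.

\section{Main results}\label{results}
\subsection{Discharged assumptions as cuts}
We first recall the two combinatorial results that we need. A set of $0$--$1$ vectors \textit{shatters} a set $T$ of coordinates if all $2^{|T|}$ patterns occur on $T$. Its \textit{VC-dimension} is the largest size of a shattered set. We identify sets with their characteristic vectors.

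\begin{theorem}[{Anand, Lee, Li and Saranurak~\cite[Theorem~1.1 and Section~3]{ALLS}}]\label{alls}
Let $z$ be a vertex of a directed graph, $T$ a set of other vertices, and $f\geqslant1$. As $Z$ ranges over the sets of at most $f$ vertices, the set of members of $T$ reachable from $z$ after deleting $Z$ takes at most $4^f\sum_{i=0}^{2f}\binom{|T|}{i}$ values.
\end{theorem}

\begin{theorem}[Haussler~\cite{Haussler}]\label{packing}
Let $1\leqslant q\leqslant N$ be integers. A subset of $\{0,1\}^N$ of VC-dimension at most $d$, whose members have pairwise Hamming distance at least $q$, has at most $e(d+1)(2eN/q)^d$ members.
\end{theorem}

Fix an $\HH_\vee$ proof with at most $n$ steps, and write $\Gamma_x\Rightarrow A_x$ for step $x$. Its \textit{graph} has the steps as vertices, and an edge from each premise of an inference to its conclusion. Parallel edges are allowed. In an application of $\vee_e$, the edges from the second and third premises have the \textit{labels} $A$ and $B$, respectively. Other edges have no label. Let $\rho$ be the last step. We delete all steps from which $\rho$ is not reachable.

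Let $\Sigma$ be the set of labels, and let $X_A$ be the set of edges labelled $A$. There are at most $3n$ edges, and
\begin{equation}\label{budget}
\sum_{A\in\Sigma}|X_A|\leqslant2n.
\end{equation}

\begin{definition}
For a set $X$ of edges, let $W(X)$ be the set of vertices $x$ such that every path from $x$ to $\rho$ uses an edge of $X$. The \textit{saturated context} of $x$ is
\[\Delta_x=\{A\in\Sigma: x\in W(X_A)\}.\]
\end{definition}

\begin{lemma}\label{saturated}
We have $\Delta_\rho=\varnothing$, and $\Gamma_x\subseteq\Delta_x$ for all $x$. If $A\in\Delta_x$ and an edge $x\to y$ is not labelled $A$, then $A\in\Delta_y$.
\end{lemma}
\begin{proof}
The empty path from $\rho$ to itself uses no edge, so $\Delta_\rho=\varnothing$. A formula $A\in\Gamma_x$ stays in the context along any path until an edge labelled $A$ is crossed. As $\Gamma_\rho=\varnothing$, every path from $x$ to $\rho$ meets $X_A$. At least one such path exists, so $A\in\Sigma$ and $A\in\Delta_x$. For the last claim, prefix any path from $y$ to $\rho$ with the given edge. The longer path meets $X_A$, and its first edge is not in $X_A$.
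\end{proof}

\begin{lemma}\label{vc}
For $f\geqslant1$, the family $\{W(X):|X|\leqslant f\}$ has VC-dimension less than $16f$.
\end{lemma}
\begin{proof}
Suppose it shatters a set $T$ of $16f$ vertices. Then $\rho\notin T$, since $\rho$ lies in no $W(X)$. Reverse all edges and subdivide each by a new vertex. After deleting the vertices that subdivide $X$, the members of $T$ reachable from $\rho$ are exactly those of $T\setminus W(X)$. Theorem~\ref{alls} and the estimate $\sum_{i\leqslant s}\binom Li\leqslant(eL/s)^s$ give
\[2^{16f}\leqslant4^f(8e)^{2f}<2^{11f},\]
a contradiction.
\end{proof}

\subsection{Ordering and sharing of contexts}
An \textit{alternation} of a word is a pair of adjacent positions that carry different letters. The next lemma is a standard form of the ordering theorem of~\cite{CW}. We include the proof because we need a constant independent of $d$.

\begin{lemma}\label{order}
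Suppose the columns of an $N\times M$ $0$--$1$ matrix have VC-dimension at most $d$, where $d\geqslant2$. Then they can be ordered so that the rows have at most $120NM^{1-1/d}$ alternations in total.
\end{lemma}
\begin{proof}
The number of alternations is the sum of the Hamming distances between adjacent columns. Take any $j\geqslant2$ columns, and let $q$ be the least distance between two of them. If $q>0$, Theorem~\ref{packing} and $e(d+1)\leqslant(2e)^d$ give $j\leqslant(4e^2N/q)^d$. So in all cases $q\leqslant30Nj^{-1/d}$.

Remove one column of a closest pair, order the others recursively, and put the removed column back next to its partner. By the triangle inequality this adds at most $2q$ alternations. The total is at most $60N\sum_{j\leqslant M}j^{-1/d}\leqslant120NM^{1-1/d}$.
\end{proof}

Let $M$ be a power of two. The \textit{blocks} are the $2M-1$ intervals obtained from $[1,M]$ by repeated halving, including $[1,M]$ itself. Given a list of words of length $M$, a \textit{fragment} is a pair $(I,w|_I)$, where $I$ is a block and $w$ is in the list. Equal fragments of different words are counted once.

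\begin{lemma}\label{fragments}
Suppose $N$ words of length $M$ over three letters have $t$ alternations in total. Then they have at most $t\log M+6M$ fragments. Moreover, for all integers $h,s\geqslant1$, the number of fragments is at most
\[\frac{2NM}{2^hs}+\frac{ht}{s}+6M\cdot2^{(h+3)s}.\]
\end{lemma}
\begin{proof}
Blocks of equal length are disjoint. So for each of the $\log M$ block lengths greater than $1$, at most $t$ fragments contain an alternation. At most $6M$ fragments contain none. This proves the first bound.

For the second, put $L=2^hs$. Fewer than $2M/L$ blocks are longer than $L$, and they carry at most $2NM/L$ fragments. A fragment of length at most $L$ with more than $s$ alternations has its length in $(s,2^hs]$. This leaves $h$ possible lengths, with at most $t/s$ such fragments for each. Every remaining fragment is determined by its block, its first letter, and the positions and new letters of at most $s$ alternations. Their number is at most
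\[2M\cdot3\sum_{i\leqslant s}\binom Li2^i\leqslant6M(2eL/s)^s\leqslant6M\cdot2^{(h+3)s}.\qedhere\]
\end{proof}

We now turn these counts into derivations. The formulas $P_A$ below are arbitrary because Section~\ref{infinite} needs a choice other than $P_A=A$.

\begin{lemma}\label{contexts}
Assign a formula $P_A$ to each $A\in\Sigma$. There are formulas $G_x$, one for each step $x$, and an $\HH$ proof in $O(n^2/\log^2n)$ steps that contains
\begin{enumerate}
\item[(a)] $G_\rho$;
\item[(b)] $G_x\supset P_A$, for each initial step $x$ of the form $\{A\}\Rightarrow A$;
\item[(c)] $G_y\supset G_x$, for each unlabelled edge $x\to y$;
\item[(d)] $(G_y\wedge P_A)\supset G_x$, for each edge $x\to y$ labelled $A$.
\end{enumerate}
If $f\geqslant1$ and $|X_A|\leqslant f$ for all $A$, the same holds with the bound $O(n^{2-1/(16f)}\log n)$.
\end{lemma}
\begin{proof}
By increasing $n$ we may assume that $n=2^\ell$ for an integer $\ell\geqslant16$.

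\medskip\noindent\textit{The classes.}
For $F=1,2,4,\ldots,2n$, let
\[\Sigma_F=\{A\in\Sigma:F/2<|X_A|\leqslant F\}.\]
These classes partition $\Sigma$. By~\eqref{budget}, $\Sigma_F$ has at most $M_F=4n/F$ members. Pad it to exactly $M_F$ members with dummies $A$ for which $X_A=\varnothing$. Since $W(\varnothing)=\varnothing$, a dummy belongs to no $\Delta_x$.

Form a matrix whose columns are indexed by $\Sigma_F$. For every edge $x\to y$, give it two rows, the characteristic vectors of $\Delta_x\cap\Sigma_F$ and $\Delta_y\cap\Sigma_F$. Column $A$ is the characteristic vector of $W(X_A)$ with some coordinates repeated. Repetition does not increase VC-dimension. By Lemmas~\ref{vc} and~\ref{order}, we can order $\Sigma_F$ so that the rows have
\begin{equation}\label{alternations}
O\bigl(nM_F^{1-1/(16F)}\bigr)
\end{equation}
alternations in total. We identify $\Sigma_F$ with $[1,M_F]$ in this order.

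\medskip\noindent\textit{The formulas.}
For $S\subseteq\Sigma$ and a block $I$ of a class, define $K_I(S)$ as follows. If $I=\{A\}$, it is $P_A$ when $A\in S$ and $\top$ otherwise. If $I$ has halves $I'$ and $I''$, it is $K_{I'}(S)\wedge K_{I''}(S)$. Thus $K_I(S)$ depends only on $I$ and $S\cap I$.

Let $K(S)$ be the conjunction of the $\ell+2$ formulas $K_{\Sigma_F}(S)$, in a fixed order and association. All the formulas $K(S)$ are built on one binary tree of conjunctions, which has depth $O(\ell)$ and at most $8n$ leaves. Put $G_x=K(\Delta_x)$.

By Lemma~\ref{saturated}, $G_\rho$ is a conjunction of copies of $\top$, so (a) takes $O(n)$ steps. In (b) we have $A\in\Delta_x$, and following the branch to the leaf $A$ takes $O(\ell)$ steps.

\medskip\noindent\textit{The implications.}
For an edge $x\to y$, let $S$ be $\Delta_x$ with the label of the edge, if any, removed, and let $T=\Delta_y$. By Lemma~\ref{saturated}, $S\subseteq T$. In each class, encode $(S,T)$ by the word that records whether a position lies in $S$, in $T\setminus S$, or outside $T$. This gives at most $3n$ words per class. Removing a label adds at most two alternations, so~\eqref{alternations} also bounds the total number $t_F$ of their alternations.

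The fragment of such a word on a block $I$ determines the formula
\[K_I(T)\supset K_I(S).\]
We prove this formula once for each fragment, in order of increasing length. For a one-element block it has the form $U\supset U$ or $U\supset\top$. For a longer block it follows from the formulas of the two halves by the fixed rule
\[U\supset U',\ V\supset V'\vdash(U\wedge V)\supset(U'\wedge V').\]
So each fragment costs $O(1)$ steps. The same rule then combines the classes and gives $K(T)\supset K(S)$ in $O(\ell)$ further steps per edge. This proves (c), and also (d) when $A\notin\Delta_x$.

If the edge is labelled $A\in\Delta_x$, we also prove $(K(S)\wedge P_A)\supset K(\Delta_x)$. Start from $(\top\wedge P_A)\supset P_A$ at the leaf $A$, and climb the tree using
\[(U\wedge P)\supset U'\vdash((U\wedge V)\wedge P)\supset(U'\wedge V)\]
and its mirror image. This takes $O(\ell)$ steps, and (d) follows. In total we have used $O(n\ell)$ steps, plus $O(1)$ steps per fragment.

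\medskip\noindent\textit{The count.}
For the class $\Sigma_F$, choose
\[h=\left\lceil\frac{\ell}{16F}\right\rceil,\qquad s=\left\lfloor\frac{\ell}{8h}\right\rfloor.\]
As $\ell\geqslant16$, we have $h\leqslant\ell/8$. Hence $s\geqslant1$, $s\geqslant\ell/(16h)$ and $(h+3)s\leqslant4hs\leqslant\ell/2$. Also
\[M_F^{-1/(16F)}\leqslant F^{1/(16F)}\,2^{-\ell/(16F)}\leqslant4\cdot2^{-h},\]
so $t_F=O(nM_F2^{-h})$. By Lemma~\ref{fragments}, the number of fragments in this class is
\[O\left(\frac{n^2}{F\ell}\cdot\frac{h^2}{2^h}+\frac{n^{3/2}}{F}\right).\]
The second terms sum over $F$ to $O(n^{3/2})$. The classes with $F\geqslant\ell/16$ have $h=1$, and their first terms form a geometric series with sum $O(n^2/\ell^2)$. In the other classes $\ell/(16F)>1$, so different powers of two $F$ give different values of $h$. Since $1/F\leqslant16h/\ell$, their first terms sum to
\[O\left(\frac{n^2}{\ell^2}\sum_{h\geqslant2}\frac{h^3}{2^h}\right)=O(n^2/\ell^2).\]
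This proves the first bound.

If $|X_A|\leqslant f$ for all $A$, run the same construction with the single class $\Sigma$, padded to $2n$ members. The words then have $O(n^{2-1/(16f)})$ alternations, and the first bound of Lemma~\ref{fragments} finishes the proof.
\end{proof}

\subsection{Simulation of general disjunction elimination and general deduction}
\begin{theorem}\label{main}
Fix a finite $k\geqslant2$. If $D$ has an $\Luk_{k_\vee}$ proof in $n\geqslant2$ steps, then $D$ has an $\HLuk_k$ proof in $O(n^2/\log^2n)$ steps. If no formula is discharged more than $f\geqslant1$ times, then $D$ also has an $\HLuk_k$ proof in $O(n^{2-1/(16f)}\log n)$ steps.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{contexts} with $P_A=A$. We go through the steps $x$ in order and prove $G_x\rhd A_x$. By~\eqref{rhd}, each rule used below is sound, so by Lemma~\ref{fixed} it costs $O(1)$ steps.

If $x$ is an axiom $\Rightarrow A$, use $A\vdash G\rhd A$. If $x$ is an initial sequent $\{A\}\Rightarrow A$, use (b) and $G\supset A\vdash G\rhd A$.

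Otherwise write $G$ for $G_x$, and $G_1,G_2,G_3$ for the formulas assigned to the premises of $x$. For modus ponens, use (c) and
\[\dfrac{G\supset G_1\qquad G\supset G_2\qquad G_1\rhd A\qquad G_2\rhd(A\supset B)}{G\rhd B}.\]
For $\vee_e$, use (c), (d) and
\[\dfrac{\begin{array}{ccc}G\supset G_1&(G\wedge A)\supset G_2&(G\wedge B)\supset G_3\\ G_1\rhd(A\vee B)&G_2\rhd C&G_3\rhd C\end{array}}{G\rhd C}.\]
To check the last rule, suppose that $G$ and all six premises have the value $1$. Then so does $A\vee B$, hence one of $A,B$, hence one of $G_2,G_3$, and hence $C$.

Finally, $D$ follows from (a) by $G,\ G\rhd D\vdash D$. We have added $O(n)$ steps to the proof given by Lemma~\ref{contexts}.
\end{proof}

\begin{corollary}\label{classical}
Let $\HH$ be a Frege system for classical or intuitionistic logic in the language $\wedge,\vee,\supset,\neg$. Extend $\HH_\vee$ by the general deduction rule, counting each of its applications as a discharge of $A$. Then $\HH$ simulates this calculus within both bounds of Theorem~\ref{main}. In particular, an $n$-step general deduction Frege proof in the sense of~\cite{BB93} can be turned into a Frege proof in $O(n^2/\log^2n)$ steps.
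\end{corollary}
\begin{proof}
Label the edge of each deduction inference by the formula it discharges. Inequality~\eqref{budget} and Lemmas~\ref{saturated}--\ref{contexts} hold with the same proofs. Read $\rhd$ as $\supset$ in the proof of Theorem~\ref{main}. All rules used there become fixed intuitionistically derivable rules. The new case is handled by (d) and the derivable rule
\[(G\wedge A)\supset G_1,\ G_1\supset B\vdash G\supset(A\supset B).\qedhere\]
\end{proof}

\section{Simulation and certificates of unreachability}\label{reach}
For unrestricted proofs, Theorem~\ref{main} leaves the exponent at $2$. We show that lowering it would have an algorithmic consequence. An instance of \textit{pairwise unreachability} of size $m$ is a directed acyclic graph with at most $m$ vertices and $m$ edges, together with pairs of vertices $(x_1,y_1),\ldots,(x_m,y_m)$. It is \textit{positive} if there is no $i$ for which $x_i$ reaches $y_i$. Searching from each $x_i$ decides this in time $O(m^2)$.

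\begin{theorem}\label{barrier}
Fix a finite $k\geqslant2$ and a real $c\geqslant1$. Suppose that every formula with an $n$-step $\Luk_{k_\vee}$ proof has an $\HLuk_k$ proof in $O(n^c)$ steps. Then a nondeterministic random access machine recognises the positive instances of pairwise unreachability in time $m^c\log^{O(1)}m$.
\end{theorem}
\begin{proof}
By repeating pairs we may take $m$ to be a power of two. Use variables $p_1,\ldots,p_m$. For each vertex $y$, let $Q_y$ be the conjunction of $\top$, the $p_i$ with $x_i=y$, and the $Q_x$ with $x\to y$. Then $Q_y$ has the value $1$ iff every $p_i$ such that $x_i$ reaches $y$ does.

For a block $I=[i,j]$, write $p_I\rhd Y$ for $p_i\rhd(\cdots\rhd(p_j\rhd Y))$. Define
\[Y_{\{i\}}=Q_{y_i},\qquad Y_I=(p_{I''}\rhd Y_{I'})\wedge(p_{I'}\rhd Y_{I''}),\qquad D=Y_{[1,m]},\]
where $I',I''$ are the halves of $I$. By induction and~\eqref{rhd}, $v(Y_I)<1$ iff there is $i\in I$ such that $v(Q_{y_i})<1$ and $v(p_j)=1$ for all $j\in I\setminus\{i\}$. Hence $D$ is valid iff the instance is positive. The formula $D$ has $O(m\log m)$ distinct subformulas.

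Suppose the instance is positive. All the sequents $\{p_i:x_i\text{ reaches }y\}\Rightarrow Q_y$ can be derived in $O(m)$ steps in total. From $\Gamma\Rightarrow B$ we can obtain $\Gamma\setminus\{A\}\Rightarrow A\rhd B$ in $O(1)$ steps, by applying $\vee_e$ to
\[\Rightarrow A\vee(A\rhd B),\qquad\Gamma\Rightarrow A\rhd B,\qquad\{A\rhd B\}\Rightarrow A\rhd B.\]
By induction on $I$, we therefore derive $Y_I$ in a context contained in $\{p_j:j\notin I\}$, spending $O(|I|)$ steps at the block $I$. So $D$ has an $\Luk_{k_\vee}$ proof in $O(m\log m)$ steps. By hypothesis it has a Frege proof in $O(R)$ steps, where $R=(m\log m)^c$.

A standard argument (cf.~\cite{CR}) makes this proof succinct. Call a formula \textit{active} if it is a subformula of $D$, a major premise of modus ponens, or the instance of a subformula of the schema used in an axiom step. There are $O(R)$ active formulas. Let $\sigma$ fix variables, commute with the main connective of each active compound formula, and send every other compound formula to $p_1$. Then $\sigma$ fixes $D$ and preserves the axioms and inferences of the proof. The image is a proof of $D$ with $O(R)$ distinct subformulas.

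The machine guesses such a proof, with equal subformulas shared. It checks each step, and each clause in the definition of $D$, by comparing pointers. This takes $O(R)$ comparisons in total. By soundness, it accepts only positive instances.
\end{proof}

We know of no such algorithm with $c<2$. Theorem~\ref{barrier} is a reduction only, and gives no unconditional lower bound.

\section{Generalisation to infinite-valued logics}\label{infinite}
\subsection{Semantics and proof systems}
An \textit{$\MTL$-chain} is a linear order with least element $0$ and greatest element $1$, equipped with a commutative, associative, monotone operation $\fus$ with unit $1$, and an operation $\supset$ such that $a\fus b\leqslant c$ iff $a\leqslant(b\supset c)$. The connectives $\wedge$ and $\vee$ are minimum and maximum. We write $A^2$ for $A\fus A$. The logic $\MTL$ of Esteva and Godo~\cite{EG} is strongly complete for these chains and has a local deduction theorem. Thus, if a rule preserves the value $1$ in all $\MTL$-chains, then prefixing its conclusion with enough copies of its premises as antecedents gives a theorem of $\MTL$.

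In this section $\HH$ is any Frege system that proves all theorems of $\MTL$, where some connectives may be abbreviations. This covers infinite-valued \L{}ukasiewicz logic and product logic. As in Lemma~\ref{fixed}, each instance of a fixed rule that is sound in all $\MTL$-chains has an $\HH$ derivation in $O(1)$ steps.

\subsection{Simulations of the general and nested rules}
A connective satisfying~\eqref{rhd} need not exist here. Plain implication does not replace it, because $G\supset B$ does not follow from $G\supset A$ and $G\supset(A\supset B)$. We therefore modify the formulas of the given proof, one modus ponens at a time, until the conclusion of each modus ponens is implied by the conjunction of its premises. The modification is
\[g_E(A)=A\wedge(A\vee E)^2.\]

\begin{lemma}\label{flatten}
The following rules, in which $g=g_E$, are sound in all $\MTL$-chains.
\begin{enumerate}
\item $A\vdash g(A)$.
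\item $A\supset D\vdash g(A)\supset D$.
\item $C\supset(A\vee B)\vdash g(C)\supset(g(A)\vee g(B))$.
\item $(A\wedge B)\supset C\vdash(g(A)\wedge g(B))\supset g(C)$.
\item $(A\wedge B)^2\supset C\vdash(g(A)\wedge g(B))^2\supset g(C)$.
\item $(A\wedge B)^2\supset C\vdash(g(A)\wedge g(B))\supset g(C)$, provided that $E$ is $A\wedge B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z$ be the value of $E$, and consider the function $g(u)=u\wedge(u\vee z)^2=u\wedge(u^2\vee z^2)$. We have $g(1)=1$ and $g(u)\leqslant u$, which gives rules 1 and 2. The function is monotone, so on a chain it commutes with $\wedge$ and $\vee$. This gives rules 3 and 4. Squaring is monotone as well, so
\[g(u)^2=u^2\wedge(u^4\vee z^4)\leqslant u^2\wedge(u^4\vee z^2)=g(u^2).\]
Let $a,b,c$ be the values of $A,B,C$. Put $u=a\wedge b$, and suppose $u^2\leqslant c$. Then $(g(a)\wedge g(b))^2=g(u)^2\leqslant g(u^2)\leqslant g(c)$, which is rule 5. If moreover $z=u$, then $g(a)\wedge g(b)=g(u)=u^2=g(u^2)\leqslant g(c)$, which is rule 6.
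\end{proof}

\begin{theorem}\label{fuzzy}
Let $\HH$ be a Frege system that proves all theorems of $\MTL$. If $D$ has an $\HH_\vee$ proof in $n$ steps, then $D$ has an $\HH$ proof in $O(n^2)$ steps.
\end{theorem}
\begin{proof}
Let the proof contain $r\leqslant n$ applications of modus ponens. Say the $j$th infers $R_j$ from $U_j$ and $V_j=U_j\supset R_j$. For every formula $A$ and $1\leqslant i\leqslant r$, define
\[A^{[0]}=A,\qquad E_i=U_i^{[i-1]}\wedge V_i^{[i-1]},\qquad A^{[i]}=g_{E_i}(A^{[i-1]}).\]
For $i=0,\ldots,r$ in turn, we prove the following $O(n)$ formulas:
\begin{enumerate}
\item $A^{[i]}$, for each axiom step $\Rightarrow A$;
\item $D^{[i]}\supset D$;
\item $(A\vee B)^{[i]}\supset(A^{[i]}\vee B^{[i]})$, for each $A\vee B$ eliminated by $\vee_e$;
\item $(U_j^{[i]}\wedge V_j^{[i]})\supset R_j^{[i]}$, for $j\leqslant i$;
\item $(U_j^{[i]}\wedge V_j^{[i]})^2\supset R_j^{[i]}$, for $j>i$.
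\end{enumerate}
For $i=0$, item 4 is empty and each other formula takes $O(1)$ steps. For item 5 this uses $(a\wedge(a\supset b))^2\leqslant a\fus(a\supset b)\leqslant b$. For $i>0$, item 4 with $j=i$ follows from item 5 of round $i-1$ by rule 6 of Lemma~\ref{flatten}. Every other formula follows from its counterpart in round $i-1$ by the rule with the same number as its item. All rounds together take $O(n^2)$ steps.

Write $A^*=A^{[r]}$, and apply Lemma~\ref{contexts} with $P_A=A^*$. We prove $G_x\supset A_x^*$ for each step $x$ in order, in $O(1)$ steps each. For initial sequents, use item 1 or (b). If $x$ is the $j$th modus ponens, then (c) and the formulas already proved give $G_x\supset(U_j^*\wedge V_j^*)$, and item 4 gives $G_x\supset R_j^*$. If $x$ is obtained by $\vee_e$, then (c), (d), item 3 and the formulas already proved give
\[G_x\supset(A^*\vee B^*),\qquad(G_x\wedge A^*)\supset C^*,\qquad(G_x\wedge B^*)\supset C^*.\]
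Chains are distributive, so $G_x\supset C^*$ follows by a fixed sound rule. At the last step, (a) yields $D^*$, and item 2 yields $D$.
\end{proof}

The formulas $A^*$ can be exponentially long, so Theorem~\ref{fuzzy} gives no polynomial bound on the number of symbols.

We turn to the nested calculus of~\cite{Koz} over $\HH$. Its proofs are columns of formulas with nested boxes, and its steps are axioms, assumptions, modus ponens and $\vee_{ne}$. An earlier formula is available as long as no box containing it has been closed. An application of $\vee_{ne}$ consists of an available formula $A\vee B$, followed by a box leading from the assumption $A$ to $C$, a box leading from the assumption $B$ to $C$, and the conclusion $C$. For this calculus it is enough to carry a side disjunct through each inference, a device familiar from the theory of proof by cases~\cite{CN}.

\begin{theorem}\label{fuzzynested}
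Let $\HH$ be a Frege system that proves all theorems of $\MTL$. If $D$ has a nested proof over $\HH$ in $n$ steps, then $D$ has an $\HH$ proof in $O(n\alpha(n))$ steps.
\end{theorem}
\begin{proof}
Regard the whole proof as a box. We assign a formula $S_\beta$ to each box $\beta$, starting with $D$ for the outermost one. If an application of $\vee_{ne}$ directly inside $\beta$ has boxes $\beta_1$ and $\beta_2$, put
\[S_{\beta_1}=S_\beta\vee B,\qquad S_{\beta_2}=S_\beta\vee C.\]
Translate a step $U$ lying directly in $\beta$ as $S_\beta\vee U$.

To use in $\beta$ a premise from an enclosing box $\gamma$, we need $S_\gamma\supset S_\beta$. There are $O(n)$ such requests. The implication along each edge of the tree of boxes takes $O(1)$ steps. By the serial transitive closure theorem of Bonet and Buss~\cite{BB95}, any $O(n)$ ancestor--descendant pairs in a rooted tree with $O(n)$ vertices can be generated from its edges by $O(n\alpha(n))$ applications of transitivity. So all requests are met in $O(n\alpha(n))$ steps.

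Each translated step now costs $O(1)$ further steps. Axioms need only disjunction introduction. For modus ponens use the rule $S\vee U,\ S\vee(U\supset R)\vdash S\vee R$, which is sound in chains. For $\vee_{ne}$ inside $\beta$, write $S=S_\beta$. From $S\vee(A\vee B)$ we get the translated first assumption $(S\vee B)\vee A$. The first box ends in $(S\vee B)\vee C$, which gives the translated second assumption $(S\vee C)\vee B$. The second box ends in $(S\vee C)\vee C$, which gives $S\vee C$. The whole translation ends in $D\vee D$, and $D$ follows.
\end{proof}

\section{Conclusion and future work}\label{conclusion}
General disjunction elimination can be removed in $O(n^2/\log^2n)$ steps in each fixed finite-valued \L{}ukasiewicz logic (Theorem~\ref{main}). The same is true of general deduction in classical and intuitionistic logic (Corollary~\ref{classical}). The bounds of~\cite{Koz} on the number of steps for the two disjunction elimination rules also hold in infinite-valued \L{}ukasiewicz logic and product logic, with a logarithm to spare for the general rule (Theorems~\ref{fuzzy} and~\ref{fuzzynested}).

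We leave three questions open.
\begin{enumerate}
\item Can unrestricted $\Luk_{k_\vee}$ proofs be simulated in $O(n^c)$ steps for some $c<2$? Theorem~\ref{barrier} shows what this would imply for reachability.
\item Is there a near-linear simulation when every formula is discharged a bounded number of times?
\item Can the bound of Theorem~\ref{fuzzy} be lowered to $o(n^2)$? Only the rounds that produce the formulas $A^*$ take quadratically many steps.
\end{enumerate}

\end{document}
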